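# On Distributed Optimization with Gradient Compression and Unreliable Workers

Claude

*Autonomous unpublished manuscript*

## Abstract

Error feedback makes gradient compression asymptotically free when every worker takes part in every round and keeps its residual. We determine what compression costs when workers are often absent or lose their memory. For smooth non-convex objectives in high dimension, we find the minimax number of rounds up to absolute constants. The answer is tight jointly in the message length, participation rate, crash rate, number of local queries, gradient noise and data heterogeneity. The lower bound allows arbitrary encoders and server optimizers.

Suppose that $n$ workers send $b\le 1$ bits per coordinate. Stale residuals delay the linear speedup but leave the leading term unchanged. Lost residuals do change it: a crash probability $p$ per visit costs a factor $\Theta(1+p/b)$. For heterogeneous data, $\Omega(d\sqrt n\,L\Delta/\varepsilon^2)$ bits must be uploaded even with exact gradients and local steps. A new method, Comp-Tree, attains the minimax rate.

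## 1 Introduction

Large models are trained on many machines, and uploading gradients often takes longer than computing them. The standard remedy is to send a short message and keep the unsent part, called the residual, for later rounds. Deployed systems interfere with this in two ways:

- A worker may be available only occasionally, so its residual describes an outdated model.
- A worker may be preempted or restarted, so its residual is never delivered.

We study both effects for the problem

$$
\min_{\theta\in\mathbb R^d} f(\theta):=\frac1n\sum_{i=1}^n f_i(\theta), \tag{1}
$$

where worker $i$ can draw stochastic gradients of the $L$-smooth function $f_i$. The initial gap is $\Delta$, the local variance is $\sigma^2$, and the variance across workers is $\sigma_g^2$. The goal is a point with $\|\nabla f\|\le\varepsilon$.

**Gradient compression.** Li, Karimi and Li (2022) combine compressed gradient averaging, error feedback and AMSGrad in the method Comp-AMS. They obtain the rate $O(1/\sqrt{nT})$ once the number of rounds $T$ is of order $n^3$. They name tolerance to machine failure as an advantage of distributed training, although their analysis keeps all workers present.

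**Unreliable workers.** Li and Li (2022) analyze error feedback when only $m$ of the $n$ workers take part in each round. Their rate contains an extra factor $\sqrt{n/m}$, which they attribute to stale error compensation. An upper bound cannot tell whether such a loss belongs to the method or to the problem. We therefore ask what the best possible protocol can achieve.

**Our contributions.** Let each active worker make $k$ gradient queries, send $b$ bits per coordinate, and then lose its memory with probability $p$. Put

$$
N=\frac{\sigma^2}{k\varepsilon^2},\qquad r=\min\Big\{\sqrt n,\ 1+\frac{\sigma_g}{\varepsilon}\Big\}.
$$

- We show that, under the conditions in Section 4, the minimax number of rounds is of order

$$
\mathcal T=\frac{L\Delta}{\varepsilon^2}\left(1+\frac Nm+\frac{r}{mb}+\frac1m\min\Big\{\frac Nb,\ \frac{pN}{b}+\sqrt{\frac{nN}{b}}\Big\}\right). \tag{2}
$$

- We prove the lower bound for all encoders of the given length, with no span or zero-respecting assumption. The hard objective forces a protocol to solve a long sequence of full-dimensional estimation problems.

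- We give a matching algorithm. Together, the bounds show that the factor $\sqrt{n/m}$ is avoidable, that the factor $1+p/b$ is unavoidable, and when the linear speedup can begin.

## 2 Related Work

### 2.1 Distributed Methods with Compressed Gradients

**Error feedback.** The technique goes back to Seide et al. (2014) and was analyzed by Stich et al. (2018) and Karimireddy et al. (2019). Huang et al. (2022) and Fatkhullin et al. (2023) improve its lower-order terms under full participation. Li and Li (2022) and Redie et al. (2026) give upper bounds under partial participation.

**Unbiased compression.** MARINA (Gorbunov et al., 2021) and DASHA-PP (Tyurin and Richtárik, 2023) compress gradient differences. With exact gradients, their guarantees correspond to the term $\sqrt n/(mb)$ in (2). For identical data and full participation, the square-root term in (2) appears in the analysis of Shadowheart SGD (Tyurin et al., 2024).

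### 2.2 Lower Bounds

**Oracle complexity.** Carmon et al. (2020) and Arjevani et al. (2023) developed the chain constructions for non-convex optimization. We borrow their random rotations, soft clipping and smooth indicators of progress. Fang et al. (2018) and Zhou and Gu (2019) prove $\sqrt n$ lower bounds for finite sums under average smoothness. Patel et al. (2022) treat zero-respecting distributed methods. These works do not limit the message length, and we claim no priority for uncompressed special cases of (2).

**Prescribed compressors.** The lower bounds of Huang et al. (2022) and Tyurin et al. (2024) concern zero-respecting methods with a particular or adversarially chosen compressor. They do not exclude a better encoder.

**Limited bits.** Braverman et al. (2016) and Barnes et al. (2020) bound the information that short messages carry about a Gaussian mean. Our Lemma 5 is a version of the latter bound. For convex optimization, a slowdown of order $1/b$ is known when each gradient is encoded separately (Mayekar and Tyagi, 2020; see also Kim, 2026).

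## 3 Communication-Efficient Optimization with Unreliable Workers

### 3.1 Protocols and Compressors

Fix $1\le m\le n$, an integer $k\ge2$, $b\in(0,1]$ and $p\in[0,1]$. Let $B=\lfloor bd\rfloor$.

**Definition 1 (Protocol).** The server and workers share a random seed. They all see the *transcript* of earlier rounds, which lists the active workers, messages and crashes. In each round, each worker is active independently with probability $m/n$. An active worker makes a *visit*:

1. It makes $k$ successive stochastic gradient queries and stores the answers.
2. It sends $B$ bits.
3. Independently, with probability $p$, it crashes and its memory is erased. Its objective $f_i$ is unchanged.

Queries and messages are arbitrary measurable functions of the seed, the transcript and the worker's memory. The output is a function of the seed and the final transcript. A protocol is *centralized* if its query points do not depend on worker memory.

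Thus the downlink is free, and storage and computation are unlimited. Comp-AMS with $B$-bit messages is centralized. General protocols may also take local steps. The case $p=1$ describes stateless workers.

Our algorithm uses sparsification followed by the rounding of Alistarh et al. (2017).

**Definition 2 (Quantizer).** For an integer $1\le\ell\le1/b$, let $s=\lfloor \ell B/5\rfloor$. Use the seed to draw a uniform set $I$ of $s$ coordinates. Given $x$, let $\lambda$ be the smallest number of the form $2^j/d$, with integer $j\ge0$, such that $\lambda\geq\|x_I\|$. Round each coordinate of $\sqrt s\,x_I/\lambda$ to an adjacent integer without bias, obtaining $z$. Set $\mathcal Q(x)=\frac ds\frac{\lambda}{\sqrt s}z$ on $I$, and zero elsewhere.

### 3.2 Comp-Tree: Short Accumulation and Dyadic Differences

With the convention $1/0=\infty$, define

$$
\kappa=\frac{L\Delta}{\varepsilon^2},\qquad
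\Gamma=N+\min\Big\{\frac Nb,\frac{pN}b+\sqrt{\frac{nN}b}\Big\},\qquad
\ell=\max\Big\{1,\Big\lfloor\min\Big\{\frac1b,\frac1p,\sqrt{\frac N{nb}}\Big\}\Big\rfloor\Big\}.
$$

Then $\mathcal T=\kappa\,(1+r/(mb)+\Gamma/m)$.

A worker accumulates samples for $\ell$ visits. The three limits on $\ell$ come from the message length, the worker's lifetime and the time spent waiting for it to return. Let $\tau_0=1$ if $\ell=1$, and $\tau_0=\lceil4\ell n/m\rceil$ otherwise. Let $\alpha$ be the probability that a worker makes at least $2\ell-1$ visits in $\tau_0$ rounds, with no crash between the first $2\ell-1$ of them.

**Algorithm 1.** $\mathrm{Average}((\mu_i);A,\delta)$, where each visit gives worker $i$ an unbiased sample of $\mu_i$.

1. Run $\lceil144(A^2+b\Gamma)/(\alpha\ell bn\delta)\rceil$ episodes of $\tau_0$ rounds each.
2. In each episode, worker $i$ averages the samples from its first $\ell$ visits and applies an independent copy of $\mathcal Q$. It sends the code during visits $\ell,\dots,2\ell-1$.
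3. If all $2\ell-1$ visits occur with no crash between them, the server records the decoded vector divided by $\alpha$. Otherwise it records zero.
4. Return $\hat\mu_i$, the mean of the records for worker $i$.

**Algorithm 2.** Comp-Tree.

1. Set $\delta=10^{-4}$, $J=\lfloor\log_2r\rfloor$, $T_0=\lceil128\kappa\rceil$ and $\delta_j=\delta\max\{2^{-j/2},2^{-(J-j)/2}\}$. Initialize $\theta_0=0$ and $h_1=\dots=h_n=0$.
2. Define $\mathrm{Refresh}(\theta)$ as follows.
   - Compute $(\hat\mu_i)=\mathrm{Average}((\nabla f_i(\theta)-h_i);r,\delta)$ and $g=\frac1n\sum_i(h_i+\hat\mu_i)$.
   - If $r=\sqrt n$, set $h_i\leftarrow h_i+\hat\mu_i$ for all $i$. Otherwise set $h_i\leftarrow g$ for all $i$.
   - Return $g$.
3. Call $\mathrm{Refresh}(\theta_0)$ a total of $\lceil\kappa/r\rceil$ times.
4. For $t=0,\dots,T_0-1$:
   - If $2^J$ divides $t$, set $g_t=\mathrm{Refresh}(\theta_t)$.
   - Otherwise let $2^j$ be the largest power of two dividing $t$, and put $t'=t-2^j$. Compute $(\hat\mu_i)=\mathrm{Average}((\nabla f_i(\theta_t)-\nabla f_i(\theta_{t'}));2^j,\delta_j)$ and set $g_t=g_{t'}+\frac1n\sum_i\hat\mu_i$.
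   - Set $\theta_{t+1}=\theta_t-\frac{\varepsilon}{8L}\,g_t/\|g_t\|$, with no move if $g_t=0$.
5. Output a uniformly chosen $\theta_t$ with $t<T_0$.

**Comparison with related methods.**

- **Error feedback.** Comp-AMS carries one residual through the whole run. Comp-Tree keeps private state for one episode and reweights completed uploads, so crashes cause no bias.
- **Variance reduction.** Normalized steps with gradient differences follow Fang et al. (2018). The dyadic arrangement comes from private optimization (Asi et al., 2021; Arora et al., 2023). The shifts $h_i$ follow Mishchenko et al. (2019). They are functions of the transcript and therefore survive crashes.

## 4 Convergence Analysis

We use the smoothness and variance conditions of Li, Karimi and Li (2022), without their uniform bound on the stochastic gradients.

**Assumption 1 (Smoothness).** Each $\nabla f_i$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$.

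**Assumption 2 (Local variance).** A query of worker $i$ at $\theta$ uses fresh randomness and returns $g$ with $\mathbb Eg=\nabla f_i(\theta)$ and $\mathbb E\|g-\nabla f_i(\theta)\|^2\le\sigma^2$.

**Assumption 3 (Global variance).** For every $\theta$, $\frac1n\sum_i\|\nabla f_i(\theta)-\nabla f(\theta)\|^2\le\sigma_g^2$.

Let $T^*$ be the smallest number of rounds in which some protocol finds a point with $\|\nabla f\|\le\varepsilon$, with probability at least $1/2$ on every such instance. Define $T^*_{\rm c}$ in the same way for centralized protocols. "Large $d$" means that $d$ exceeds a threshold depending on the other parameters. All constants in $O,\Omega,\Theta$ are absolute. The proofs are in Appendix A.

**Theorem 1.** If $\kappa\ge1+\sigma_g/\varepsilon$ and $d$ is large, Comp-Tree succeeds in $O(\mathcal T)$ rounds. Hence $T^*\le T^*_{\rm c}=O(\mathcal T)$.

**Theorem 2.** There is an absolute constant $C$ with the following property. If $\kappa\ge C(1+\sigma_g/\varepsilon)$ and $d$ is large, then $T^*_{\rm c}=\Omega(\mathcal T)$. If also $\max\{r,bN\}\ge C$, then $T^*=\Omega(\mathcal T)$.

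When $\sigma>0$, both conditions hold for all sufficiently small $\varepsilon$. Some restriction like the second is needed. With identical data, no noise and large $k$, one worker could solve the problem alone and upload the answer.

**Linear Speedup.** Uncompressed mini-batch SGD has leading complexity $T_{\rm lin}=L\Delta\sigma^2/(mk\varepsilon^4)=\kappa N/m$.

**Corollary 1.** Assume both conditions of Theorem 2 and $\sigma>0$.

1. If $N\ge n/b$, then $T^*=\Theta\big((1+p/b)\,T_{\rm lin}\big)$.
2. If $N\le n/(b\gamma^2)$ for some $1\le\gamma\le1/b$, then $T^*=\Omega(\gamma T_{\rm lin})$, even when $p=0$.

In the first case, $m$, $r/b$ and $\sqrt{nN/b}$ are all at most $N$. In the second, both entries of the minimum in (2) are at least $\gamma N$.

Compression is therefore asymptotically free exactly when a worker keeps its memory for $\Omega(1/b)$ visits on average. Stateless workers pay the whole factor $1/b$, however much the server remembers for them. When $p\le b\ll1$, the linear speedup begins at $N\asymp n/b$, that is, at

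$$
T\asymp\frac{kL\Delta}{\sigma^2}\cdot\frac{n^2}{mb^2}.
$$

Partial participation multiplies this transient time by $n/m$.

**Corollary 2.** Let $\sigma=0$ and $\sigma_g\ge\varepsilon\sqrt n$, and assume both conditions of Theorem 2. For every $k$ and $p$,

$$
T^*=\Theta\Big(\frac{L\Delta}{\varepsilon^2}\Big(1+\frac{\sqrt n}{mb}\Big)\Big).
$$

In particular, the expected total upload $mBT^*$ is $\Omega(d\sqrt n\,L\Delta/\varepsilon^2)$ bits.

This is (2) with $N=0$ and $r=\sqrt n$. No encoder, server optimizer or local-step rule improves on the exact-gradient rates of MARINA and DASHA-PP for this class.

## 5 Discussion

Formula (2) treats the two variances differently. A worker can average its sampling noise before encoding, so short messages can be as useful as long ones. Differences between workers cannot be averaged locally, and their cost $r/(mb)$ always carries the factor $1/b$.

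The results concern the worst case in high dimension, with access to $f_i$ through gradient queries only. Participation and crashes are independent, and the downlink is not charged. Comp-Tree uses the problem parameters. We do not claim that Comp-AMS itself attains (2).

## 6 Conclusion

We have determined the round complexity of compressed non-convex optimization with intermittent and crashing workers. Staleness costs a term that is of lower order at high accuracy. Loss of worker memory multiplies the leading term by $\Theta(1+p/b)$. Heterogeneity imposes a total upload that shorter messages cannot reduce. One centralized method attains all three limits.

## Appendix A. Proof of Convergence Results

Throughout, $o(1)$ refers to $d\to\infty$ with the other parameters fixed, uniformly over protocols. The lemmas are proved in Section A.3.

### A.1 Proof of Theorem 1

A visit provides an unbiased sample of a gradient or of a gradient difference, using $\lfloor k/2\rfloor\ge k/3$ queries at each point. Its variance is at most $6\sigma^2/k=6N\varepsilon^2$, so Lemma 2 applies. We first analyze the method as if every output of $\mathcal Q$ could be encoded.

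**Bounding the refresh error.** Let $H^2=\frac1n\sum_i\mathbb E\|\nabla f_i(\theta)-h_i\|^2$ just before a refresh, and let $H_+^2$ be the same quantity just after it. By Lemma 2,

$$
\mathbb E\|g-\nabla f(\theta)\|^2\le\delta\,(H^2/r^2+\varepsilon^2). \tag{3}
$$

If $r=\sqrt n$, Lemma 2 also gives $H_+^2\le\delta(H^2+r^2\varepsilon^2)$. Otherwise $r\varepsilon=\varepsilon+\sigma_g$ and $H_+^2\le\sigma_g^2+\mathbb E\|g-\nabla f(\theta)\|^2$. In both cases,

$$
H_+^2\le\delta H^2+r^2\varepsilon^2. \tag{4}
$$

Initially $H^2\le\sigma_g^2+2L\Delta\le3\kappa^2\varepsilon^2$. After the $\nu=\lceil\kappa/r\rceil$ initial refreshes,

$$
H^2\le(3\cdot4^{-\nu}\nu^2+2)\,r^2\varepsilon^2\le9r^2\varepsilon^2.
$$

If $H\le3r\varepsilon$, then (4) gives $H_+\le2r\varepsilon$. Before the next refresh, each local gradient moves by at most $2^J\varepsilon/8\le r\varepsilon$. Thus $H\le3r\varepsilon$ at every refresh in the main loop, and (3) is at most $10\delta\varepsilon^2$.

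**Bounding the difference errors.** A call at level $j$ has $\|\mu_i\|\le2^j\varepsilon$. The averaged estimate therefore has mean squared error at most $2\delta_j\varepsilon^2$.

Iterating $t\mapsto t'$ uses each level at most once before reaching a refresh. The errors of these calls are orthogonal, since each is conditionally centered. As $\sum_{j<J}\delta_j\le7\delta$,

$$
\mathbb E\|g_t-\nabla f(\theta_t)\|^2\le24\delta\varepsilon^2\le(\varepsilon/16)^2.
$$

**Descent.** With $\eta=\varepsilon/(8L)$, smoothness gives

$$
f(\theta_{t+1})\le f(\theta_t)-\eta\|\nabla f(\theta_t)\|+2\eta\|g_t-\nabla f(\theta_t)\|+L\eta^2/2.
$$

Summing over $t$, the output satisfies

$$
\mathbb E\|\nabla f(\hat\theta)\|\le\frac{\Delta}{\eta T_0}+\frac\varepsilon8+\frac\varepsilon{16}\le\frac\varepsilon4.
$$

It succeeds with probability at least $3/4$.

The number of inputs to $\mathcal Q$ and their second moments are bounded independently of $d$. With probability $1-o(1)$, all inputs have norm at most $d$, and Lemma 1 encodes all outputs. The actual protocol therefore succeeds with probability at least $3/4-o(1)$.

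**Counting rounds.** There are $O(\kappa/r)$ refreshes, each taking $O(1+r^2/(mb)+\Gamma/m)$ rounds. Level $j$ is called at most $T_02^{-j}$ times. The total cost of the levels is at most a constant times

$$
\kappa\sum_{j<J}2^{-j}\Big(1+\frac{4^j\,2^{(J-j)/2}}{mb}+\frac{2^{j/2}\,\Gamma}{m}\Big)=O\Big(\kappa\Big(1+\frac{2^J}{mb}+\frac\Gamma m\Big)\Big).
$$

Both costs are $O(\mathcal T)$. ∎

### A.2 Proof of Theorem 2

The hard objective has $K$ links. Link $j$ opens only when a query has constant correlation with a hidden vector $u_j$. Until then, each worker sees only noisy linear images of its own perturbed copy of $u_j$.

We first take $\varepsilon=1$, with additive oracle noise $\mathcal N(0,kN I_d/d)$.

**The random vectors.** Fix $K\ge1$ and $0\le\rho\le\sqrt n$. Let $D=\lfloor d/2\rfloor$ and write $\theta=(x,y)\in\mathbb R^{d-D}\times\mathbb R^D$. Draw a uniform orthonormal system $v_1,\dots,v_K$ in $\mathbb R^{d-D}$. Independently draw i.i.d. vectors $u_j,\zeta_{j,i}\sim\mathcal N(0,I_D/D)$, and put

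$$
\xi_{j,i}=u_j+\rho\zeta_{j,i},\qquad\bar\xi_j=\frac1n\sum_i\xi_{j,i}.
$$

Call the draw *regular* if, for all $i,j$,

$$
\|u_j\|\le2,\qquad\|\zeta_{j,i}\|\le2,\qquad\|\bar\xi_j\|\le2,\qquad\langle u_j,\bar\xi_j\rangle\ge\tfrac12.
$$

Since $\rho^2\le n$, the law of large numbers shows that this has probability $1-o(1)$.

**The objective.** Fix smooth nondecreasing functions $\psi,\phi,w$ with these properties:

- $\psi=0$ on $(-\infty,1]$ and $\psi=1$ on $[2,\infty)$.
- $\phi=0$ on $(-\infty,-2]$, $\phi'\ge4$ on $[-1,2]$, and $\phi$ is constant on $[3,\infty)$.
- $w=0$ on $(-\infty,1]$, $w'\ge C_0+5$ on $[2,3]$, and $w$ is constant on $[4,\infty)$. The constant $C_0$ is specified below.

Define the soft clipping map

$$
\mathrm{cl}_R(x)=\frac{Rx}{\|x\|}\int_0^{\|x\|/R}(1-\psi(t))\,dt.
$$

It is the identity on the ball of radius $R$, is $1$-Lipschitz, and has norm at most $2R$. Its second derivative is $O(1/R)$.

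Put $\bar y=\mathrm{cl}_R(y)$, $z_j=\langle v_j,\mathrm{cl}_{R'}(x)\rangle$ and $\beta(t)=1-\psi(t-1)$. Define

$$
\pi_j(z)=\beta(z_j)\prod_{l<j}(1-\beta(z_l)),\qquad G_{j,i}=8\langle\xi_{j,i},\bar y\rangle+\psi(\langle u_j,\bar y\rangle)\,\phi(z_j),
$$

$$
f_i(\theta)=\tfrac12\|\theta\|^2-\sum_{j=1}^K\big(w(z_j)+\pi_j(z)\,G_{j,i}\big). \tag{5}
$$

The constants are chosen in the following order. First, $R=18+2\|\psi'\|_\infty\|\phi\|_\infty$. Next, $C_0$ is an absolute bound on the gradient in $(z,\bar y)$ of $\sum_j\pi_j\cdot\frac1n\sum_iG_{j,i}$, for regular draws and $\|\bar y\|\le2R$. Lemma 3 provides this bound. Finally, we fix $w$ and set $R'=(\|w'\|_\infty+C_0+2)\sqrt K$.

We also use the truncated objectives

$$
f_i^{[j]}(\theta)=\tfrac12\|\theta\|^2-\sum_{l<j}\big(w(z_l)+\pi_lG_{l,i}\big)-8\Big(1-\sum_{l<j}\pi_l\Big)\langle\xi_{j,i},\bar y\rangle.
$$

**The ideal run.** Fix a protocol with $T$ rounds. Within each round, process the workers in order, revealing whether a worker is active at its turn. Maintain a counter $j$, initially $1$.

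When a query arrives, increase $j$ for as long as $j\le K$ and $\langle u_j,\bar y\rangle>1$. If $j=K+1$, stop. Otherwise answer with $\nabla f_i^{[j]}$ plus the oracle noise.

Let $t_j$ be the round in which the counter reaches $j$, with $t_1=1$ and $t_j=\infty$ if it never does. Set

$$
\Lambda=\frac{1+\rho^2}{b}+\Gamma,\qquad\tau=\lfloor c_0\Lambda/m\rfloor,
$$

where $c_0$ is the constant in Lemma 6. Call stage $j$ *short* if $t_{j+1}\le t_j+\tau<\infty$.

Assume one of the hypotheses of Lemma 6, and let $T\le K(\tau+1)/2$. Reaching $K+1$ requires at least $K/2$ short stages. Their expected number is at most $K/8$. The ideal run therefore reaches $K+1$ with probability at most $1/4$.

**Coupling with the real run.** While the counter is at most $l$, the ideal run depends on the orthonormal system only through $v_1,\dots,v_{l-1}$. Given these, $v_l$ is a uniform unit vector in a subspace of dimension at least $d-D-K$. By Chebyshev's inequality, any given query or output made during this time has $z_l>1$ with probability at most $4R'^2/(d-D-K)$.

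Take a union bound over $l$ and the at most $nkT+1$ points. With probability $1-o(1)$, every answered query and the output satisfy $z_l\le1$ for all $l$ at least the current counter.

On this event, if the counter never reaches $K+1$, Lemma 4(iii) shows by induction that the real and ideal runs coincide. Their output has $z_K\le1$. For a regular draw, it then fails by Lemma 4(ii). Hence some regular instance has success probability at most $1/4+o(1)<1/2$.

**Rescaling.** Let $L_0=C_2(1+\rho)$, with $C_2$ from Lemma 4. Replace $f_i$ by

$$
\theta\mapsto\frac{\varepsilon^2L_0}{L}\,f_i\Big(\frac{L\theta}{\varepsilon L_0}\Big),
$$

and multiply the noise by $\varepsilon$. Assumptions 1–3 hold if

$$
K=\Big\lfloor\frac{\kappa}{C_2^2(1+\rho)}\Big\rfloor,\qquad\rho\le\bar\rho:=\min\Big\{\sqrt n,\frac{\sigma_g}{C_2\varepsilon}\Big\}.
$$

The hypothesis on $\kappa$ gives $K\ge1$. Success therefore requires

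$$
T=\Omega\Big(\frac{\kappa}{1+\rho}\Big(1+\frac{1+\rho^2}{mb}+\frac\Gamma m\Big)\Big). \tag{6}
$$

Note that $1+\bar\rho=\Theta(r)$. Let $C_3$ be the other constant in Lemma 6.

If $\bar\rho\ge C_3$, apply (6) with $\rho=C_3$ and with $\rho=\bar\rho$. The larger bound is $\Omega(\mathcal T)$, for all protocols. For a sufficiently large $C$, this case includes $r\ge C$.

If $\bar\rho<C_3$, then $r=O(1)$. Taking $\rho=0$ gives $\Omega(\mathcal T)$ for centralized protocols, and for all protocols when $bN\ge C_3$. ∎

### A.3 Intermediate Lemmata

**Lemma 1.** For large $d$, the quantizer is unbiased and

$$
\mathbb E\|\mathcal Q(x)\|^2\le\frac{12}{\ell b}\,(\|x\|^2+\varepsilon^2).
$$

If $\|x\|\le d$, its output can be encoded in $\ell B$ bits.

*Proof.* Unbiasedness is immediate. Given $I$,

$$
\mathbb E\|\lambda z/\sqrt s\|^2\le\|x_I\|^2+\lambda^2/4\le2\|x_I\|^2+d^{-2}.
$$

Thus $\mathbb E\|\mathcal Q(x)\|^2\le(2d/s)\|x\|^2+s^{-2}$. For large $d$, we have $s\ge\ell bd/6$ and $s^{-1}\le\varepsilon$, which gives the moment bound.

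Since $\|z\|_1\le2s$, unary coding with a sign and a separator for each coordinate takes at most $4s$ bits. The exponent of $\lambda$ takes $O(\log\log d)$ bits, which is at most $s$ for large $d$. ∎

**Lemma 2.** Let $A\ge1$ and $\delta\in(0,1]$. Suppose the samples in Algorithm 1 are independent, with variance at most $6N\varepsilon^2$. The algorithm uses

$$
O\Big(1+\frac{A^2/b+\Gamma}{m\delta}\Big)
$$

rounds. Its outputs are independent and unbiased, with

$$
\mathbb E\|\hat\mu_i-\mu_i\|^2\le n\delta\,\big(\|\mu_i\|^2/A^2+\varepsilon^2\big).
$$

*Proof.* The definition of $\ell$ gives

$$
\frac N{b\ell}\le\min\Big\{\frac Nb,\ 2\Big(N+\frac{pN}b+\sqrt{\frac{nN}b}\Big)\Big\}\le2\Gamma.
$$

Completion of an upload is independent of the samples. The records are therefore unbiased, and they are independent across workers and episodes. By Lemma 1, each has second moment at most

$$
\frac{12}{\alpha\ell b}\Big(\|\mu_i\|^2+\frac{6N\varepsilon^2}{\ell}+\varepsilon^2\Big)\le\frac{144}{\alpha\ell b}\big(\|\mu_i\|^2+(1+b\Gamma)\varepsilon^2\big).
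$$

Dividing by the number of episodes proves the variance bound.

If $\ell=1$, then $\tau_0=1$ and $\alpha=m/n$. If $\ell\ge2$, the number of visits in an episode has mean at least $4\ell\geq8$. By Chebyshev's inequality, it is at least $2\ell$ with probability at least $1/2$. Also $(1-p)^{2\ell-2}\ge e^{-2}$, because $p\le1/\ell$. Hence $\alpha\ge e^{-2}/2$. In both cases, $\tau_0/(\alpha\ell n)=O(1/m)$.

Finally, $\ell\ge2$ implies $\ell n\le\sqrt{nN/b}\le N/b$, and so $\ell n\le\Gamma$. Thus $\tau_0\le1+5\Gamma/m$ in both cases. The number of rounds is at most $\tau_0+O((A^2+b\Gamma)/(mb\delta))$. ∎

**Lemma 3.** Let $G_1,\dots,G_K$ be smooth functions of $(z,\bar y)$. Suppose their values, gradients and Hessians at a point have norm at most $A$. Then the value, gradient and Hessian of $\sum_j\pi_jG_j$ at that point have norm $O(A)$.

*Proof.* First consider $P=\sum_jc_j\pi_j$ with constants $|c_j|\le1$, and write $\beta_j=\beta(z_j)$. For independent trials with success probabilities $\beta_j$, the number $\pi_j$ is the probability that the first success occurs at $j$. So $|P|\le1$, the function $P$ is multilinear in the $\beta_j$, and for $i<j$,

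$$
\Big|\frac{\partial P}{\partial\beta_j}\Big|\le2\prod_{l<j}(1-\beta_l),\qquad
\Big|\frac{\partial^2P}{\partial\beta_i\partial\beta_j}\Big|\le2\prod_{l<j,\ l\ne i}(1-\beta_l).
$$

Since $\beta\ge0$, Taylor's formula gives $\beta'^2\le2\|\beta''\|_\infty\beta$. Hence $\|\nabla P\|^2=O(\sum_j\pi_j)=O(1)$.

The diagonal entries of $\nabla^2P$ are $O(1)$. The squared Frobenius norm of its off-diagonal part is at most a constant times

$$
\sum_{i<j}\beta_i\beta_j\prod_{l<j,\ l\ne i}(1-\beta_l).
$$

This sum is the probability of at least two successes, so it is at most $1$. Thus $\|\nabla^2P\|=O(1)$.

For general $G_j$, differentiate along a unit direction:

$$
\Big(\sum\pi_jG_j\Big)'=\sum\pi_j'G_j+\sum\pi_jG_j',\qquad
\Big(\sum\pi_jG_j\Big)''=\sum\pi_j''G_j+2\sum\pi_j'G_j'+\sum\pi_jG_j''.
$$

Apply the preceding bounds to each sum, with its coefficients frozen at the given point. ∎

**Lemma 4.** There are absolute constants $C_1,C_2\ge1$ such that the objectives (5) satisfy the following.

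(i) For a regular draw, each $f_i$ is $C_2(1+\rho)$-smooth, $\|\nabla f_i-\nabla f\|\le C_2\rho$, and $f(0)-\inf f\le C_2K$.

(ii) For a regular draw, $\|\nabla f(\theta)\|\le1$ implies $z_K>3$.

(iii) If $z_l\le1$ for all $l\ge j$ and $\langle u_j,\bar y\rangle\le1$, then $\nabla f_i(\theta)=\nabla f_i^{[j]}(\theta)$. Moreover, at every point,

$$
\nabla f_i^{[j]}(\theta)=e_{j,i}(\theta)+W_j(\theta)\,\xi_{j,i},\qquad\|W_j(\theta)\|\le C_1,
$$

where $e_{j,i}$ and $W_j$ depend only on the random vectors of links $l<j$.

*Proof.* (i) By Lemma 3, the sum in (5), as a function of $(z,\bar y)$, has Hessian $O(1+\rho)$. Its gradient is $O(\sqrt K+\rho)$ in $z$ and $O(1+\rho)$ in $\bar y$. The two clipping maps are $1$-Lipschitz, with second derivatives $O(K^{-1/2})$ and $O(1)$. The chain rule gives the smoothness bound.

Next,

$$
f_i-f=-8\sum_j\pi_j\langle\xi_{j,i}-\bar\xi_j,\bar y\rangle,\qquad\|\xi_{j,i}-\bar\xi_j\|\le4\rho,
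$$

so Lemma 3 gives the second bound. Finally, $f(0)=0$ and $f\ge-O(K)$.

(ii) Write $f=\frac12\|\theta\|^2-\Phi(z,\bar y)$. By the choice of constants, $\|\nabla_z\Phi\|\le R'-2$ and $\|\nabla_{\bar y}\Phi\|\le R-2$. Thus $\|\nabla f\|\le1$ forces $\|x\|<R'$ and $\|y\|<R$. Both clipping maps are then the identity near $\theta$, so

$$
|z_j-\partial_{z_j}\Phi|\le1\ \text{ for all }j,\qquad\|y-\nabla_{\bar y}\Phi\|\le1. \tag{7}
$$

If $z_j\in[2,3]$, then $\partial_{z_j}\Phi\ge w'(z_j)-C_0\ge5$, contradicting (7). Hence no coordinate lies in $[2,3]$, and all the $\pi_j$ are locally constant.

Suppose some coordinate is below $2$, and let $j$ be the first. Then $\pi_j=1$, all other gates vanish, and $\nabla_{\bar y}\Phi=8\bar\xi_j+a u_j$ for some $a\ge0$. By (7),

$$
\langle u_j,y\rangle\ge8\langle u_j,\bar\xi_j\rangle-\|u_j\|\ge2.
$$

Therefore $\partial_{z_j}\Phi=w'(z_j)+\phi'(z_j)\ge0$, and (7) gives $z_j\ge-1$. But then $\phi'(z_j)\ge4$, and (7) gives $z_j\ge3$, a contradiction. So all coordinates exceed $3$.

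(iii) Near such a point, $\beta(z_j)=1$. Thus $\pi_l=0$ for $l>j$, and $\pi_j=1-\sum_{l<j}\pi_l$. Also $w'(z_l)=0$ for $l\ge j$, and both $\psi$ and $\psi'$ vanish at $\langle u_j,\bar y\rangle$. This proves equality of the gradients.

Only the last term of $f_i^{[j]}$ involves link $j$, and it is linear in $\xi_{j,i}$. By Lemma 3, its gradient has norm $O(\|\xi_{j,i}\|)$. ∎

**Lemma 5.** Parties with independent inputs write deterministic messages on a common board in a fixed order. Party $a$ writes $B_a$ bits in total. Let $S_a\sim\mathcal N(0,\omega_aI_D)$ be a function of its input, and let $\Pi$ be the final board. The inputs are independent given $\Pi$, and

$$
\mathbb E\Big\|\mathbb E\Big[\sum_aS_a\,\Big|\,\Pi\Big]\Big\|^2\le\sum_a\omega_a\min\{D,2B_a\}.
$$

*Proof.* The inputs producing a given board form a product set. This proves conditional independence. Writing $\bar S_a=\mathbb E[S_a\mid\Pi]$, we obtain $\mathbb E\langle\bar S_a,\bar S_{a'}\rangle=\mathbb E\langle S_a,S_{a'}\rangle=0$ for $a\ne a'$. Jensen's inequality gives $\mathbb E\|\bar S_a\|^2\le\omega_aD$.

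Now fix all inputs except that of party $a$. The board partitions its input space into at most $2^{B_a}$ cells. For a cell $F$ of positive probability, put $\mu=\mathbb E[S_a\mid F]$. For every $t\in\mathbb R^D$,

$$
e^{\langle t,\mu\rangle}\le\mathbb E[e^{\langle t,S_a\rangle}\mid F]\le e^{\omega_a\|t\|^2/2}/\mathbb P(F).
$$

Taking $t=\mu/\omega_a$ gives $\|\mu\|^2\le2\omega_a\ln(1/\mathbb P(F))$. The average over cells is at most $2\omega_aB_a\ln2$. Jensen's inequality removes the conditioning on the other inputs. ∎

**Lemma 6.** There are absolute constants $c_0>0$ and $C_3\ge1$ with the following property. Suppose that one of these conditions holds:

- (a) $\rho\ge C_3$.
- (b) $\rho=0$ and $bN\ge C_3$.
- (c) $\rho=0$ and the protocol is centralized.

Then, for large $d$, each stage of the ideal run is short with probability at most $1/8$.

*Proof.* Condition on the seed, the links $l<j$, and the history up to the moment when the counter reaches $j$. The vectors $u=u_j$ and $\zeta_i=\zeta_{j,i}$ keep their original law. So do all unrevealed activity and crash variables.

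Freeze the counter at $j$ and continue through round $\min\{t_j+\tau,T\}$. Index the queries in this window by $q$, including any pending query. The stage is short exactly when the event

$$
E=\{\langle u,\bar y_q\rangle>1\text{ for some }q\}
$$

occurs. There are at most $Q=nk(\tau+1)$ queries.

**Step 1: the schedule.** A *life* $\mathcal L$ is a maximal sequence of one worker's visits in the window with no crash between them. Let $M$ be the number of visits, including any visit in progress, and put $M_2=\sum_{\mathcal L}|\mathcal L|^2$.

Suppose $\tau\ge1$, and let $\lambda=m\tau\ge1$. After a given visit, the expected number of later visits in the same life is at most $\min\{\lambda/n,1/p\}$. Therefore

$$
\mathbb EM\le1+m(\tau+1)\le3\lambda,\qquad\mathbb EM_2\le3\lambda\big(1+2\min\{\lambda/n,1/p\}\big). \tag{8}
$$

**Step 2: Gaussian observations.** Put $\varsigma^2=kN/(4C_1^2)$. For a query $q$ of worker $i$, let

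$$
X_q=u+\rho\zeta_i+\varsigma\eta_q,
$$

with independent $\eta_q\sim\mathcal N(0,I_D/D)$. By Lemma 4(iii) and $d\le4D$, the matrix

$$
\Sigma=kNI_d/d-\varsigma^2W_jW_j^\top/D
$$

is positive semidefinite at every query point. The oracle answer can thus be generated as $e_{j,i}+W_jX_q+\Sigma^{1/2}Z_q$, with independent standard Gaussian vectors $Z_q$.

Condition on the schedule and on the $Z_q$. All queries and messages are now functions of $X=(X_q)$.

In the rest of this step and in Steps 3 and 4, assume $\rho+\varsigma>0$. A *party* will mean a worker if $\rho>0$, and a life if $\rho=0$. We ignore parties with no query. Given $u$, different parties have independent observations.

If party $a$ has $\nu_a$ observations, their mean satisfies

$$
\bar X_a\sim\mathcal N(u,s_a^2I_D/D),\qquad s_a^2=\rho^2+\varsigma^2/\nu_a.
$$

The deviations from this mean are independent of it, and their law does not depend on $u$. The score of $X$ with respect to $u$ is therefore

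$$
S=\sum_aS_a,\qquad S_a=\frac{D(\bar X_a-u)}{s_a^2}\sim\mathcal N\Big(0,\frac D{s_a^2}I_D\Big).
$$

**Step 3: selecting a successful query.** Draw independent uniform variables $U_q$ on $(0,1)$. Flag query $q$ if $U_q<\chi_q:=\psi(2\langle u,\bar y_q\rangle)$. The flags do not affect the run. Let $\hat y$ be the first flagged $\bar y_q$, or zero if there is none. Then $\langle u,\hat y\rangle\ge\frac12\mathbf 1_E$, and

$$
\mathbb E[\hat y\mid u,X]=\sum_q\bar y_q\,\chi_q\prod_{l<q}(1-\chi_l).
$$

For fixed $X$, this is a bounded smooth function of $u$, with divergence $O(Q^2R^2)$. We integrate by parts in $u$, as in the van Trees inequality (Gill and Levit, 1995):

$$
\tfrac12\mathbb P(E)\le\mathbb E\langle u,\hat y\rangle=\frac1D\,\mathbb E\operatorname{div}_u\mathbb E[\hat y\mid u]=\frac1D\,\mathbb E\langle\hat y,S\rangle+o(1). \tag{9}
$$

Now also fix $u$ and the $U_q$. Each flag can be computed by the party making the query. Let $\Pi$ consist of the messages and flags in the window. For large $d$, each visit contributes at most $B+k\le3bD$ bits.

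The party $a_*$ that raises the first flag is determined by $\Pi$. The vector $\hat y$ is a function of $\Pi$ and that party's observations. By the conditional independence in Lemma 5,

$$
\mathbb E[\langle\hat y,S\rangle\mid\Pi]=\big\langle\mathbb E[\hat y\mid\Pi],\mathbb E[S\mid\Pi]\big\rangle+\mathbb E\big[\langle\hat y-\mathbb E[\hat y\mid\Pi],S_{a_*}\rangle\mid\Pi\big].
$$

All terms are zero if no flag is raised. For a centralized protocol the last term vanishes, since $\hat y$ is determined by $\Pi$.

We have $\|\hat y\|\le2R$. The number of parties is bounded independently of $d$, so $\mathbb E\max_a\|S_a\|\le(1+o(1))D\max_as_a^{-1}$. Substitute these bounds in (9), and average over $u$, the $U_q$, the $Z_q$ and the schedule. This gives

$$
\mathbb P(E)\le4R\sqrt{\mathcal I}+8R\,\mathcal J+o(1), \tag{10}
$$

where

$$
\mathcal I=D^{-2}\,\mathbb E\big\|\mathbb E[S\mid\Pi]\big\|^2,\qquad\mathcal J=\mathbb E\max_as_a^{-1}.
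$$

The inner expectation in $\mathcal I$ keeps the variables fixed above. For centralized protocols, $\mathcal J$ may be replaced by zero.

**Step 4: information in the messages.** If $\rho>0$, Lemma 5 applied to the workers gives

$$
\mathcal I\le6b\,\mathbb EM/\rho^2. \tag{11}
$$

If $N>0$, put $S'=(D/\varsigma)\sum_q\eta_q$. Party $a$'s part of this sum is independent of the deviations from $\bar X_a$, and its cross-covariance with $\bar X_a$ is $I_D$. Gaussian regression gives $\mathbb E[S'\mid u,X]=S$. Hence $\mathbb E[S\mid\Pi]=\mathbb E[S'\mid\Pi]$.

Conditioning further on the $\zeta_i$ can only increase the second moment of this conditional expectation. After that conditioning, the lives have independent inputs. Each life's messages depend only on its own input and the earlier board, because a crash erases the worker's memory.

The part of $S'$ belonging to a life $\mathcal L$ has coordinate variance at most $4C_1^2D|\mathcal L|/N$. Lemma 5, applied to the lives, gives

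$$
\mathcal I\le\frac{4C_1^2}{N}\min\{\mathbb EM,\ 6b\,\mathbb EM_2\}. \tag{12}
$$

**Step 5: the cases.** Under (a), $\mathcal J\le1/C_3$. Under (b),

$$
\mathcal J\le2C_1\,\mathbb E\sqrt{\max_{\mathcal L}|\mathcal L|/N}. \tag{13}
$$

*Case 1: $\tau\ge1$ and $\Gamma\ge(1+\rho^2)/b$.* This includes (b) whenever $\tau\ge1$. Here $N>0$ and $\lambda\le2c_0\Gamma$. Thus either $\lambda\le4c_0N$, or

$$
\lambda\le4c_0N/b\qquad\text{and}\qquad\lambda\le8c_0\max\{pN/b,\sqrt{nN/b}\}.
$$

In both situations, (8) gives $\min\{\mathbb EM,b\,\mathbb EM_2\}=O(c_0N)$. So $\mathcal I=O(c_0)$ by (12). Under (b), use $\max_{\mathcal L}|\mathcal L|\le\min\{M,\sqrt{M_2}\}$ and $1/N\le b$ in (13). This yields $\mathcal J=O(c_0^{1/4})$.

*Case 2: (a) holds, $\tau\ge1$ and $\Gamma<(1+\rho^2)/b$.* Here $\lambda\le4c_0\rho^2/b$. By (8) and (11), $\mathcal I=O(c_0)$.

*Case 3: (a) or (b) holds, and $\tau=0$.* No message in the window affects a query in the window. We may therefore let $\Pi$ consist of the flags alone. Each party writes at most $k$ bits, so Lemma 5 gives $\mathcal I=o(1)$. Under (b), every life has one visit, and (13) gives $\mathcal J\le2C_1/\sqrt{C_3}$.

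In Cases 1–3, the right side of (10) is at most $1/8$ when $c_0$ is small, $C_3$ is large and $d$ is large.

*Case 4: (c) holds, and either $\tau=0$ or $\Gamma<1/b$.* Given the schedule, the query points lie in a set of size at most $Q2^{BM}$ that does not depend on $u$. If $\tau=0$, the set has size at most $Q$. Each point in it satisfies $\langle u,\bar y\rangle>1$ with probability at most $e^{-D/(8R^2)}$.

The union bound is therefore $o(1)$ if $\tau=0$ or $bM\le1/(32R^2)$. If $\tau\ge1$, then $\lambda\le2c_0/b$. By (8) and Markov's inequality, $bM>1/(32R^2)$ has probability at most $192R^2c_0$. Hence $\mathbb P(E)\le1/8$ for small $c_0$ and large $d$. ∎
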